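# State-Universal Hamming-Weight-Preserving BS Ansätze Can Avoid Barren Plateaus, Except near Half Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits of the two-qubit BS gate of Yan et al. can reach every $n$-qubit state of Hamming weight $k$. Their gradient variance has been argued to be at best of order $1/\binom nk$. We bound the true optimum from both sides, for ansätze that start from the Hartree–Fock string and consist only of BS gates with independent uniform angles. Let $\Delta=n/2-k\ge0$. For $\Delta\ge C\sqrt{n\log n}$, we construct a nearest-neighbor ansatz that reaches every weight-$k$ state exactly and in which *every* parameter has inverse-polynomial gradient variance for the observable $Z_1$. For $\Delta\le c\sqrt{n\log n}$, we prove that this is impossible for any layout, any number of gates and any bounded observable. At half filling, the best possible value of the smallest variance lies between $e^{-O(\sqrt n\log n)}$ and $e^{-\Omega(\sqrt n)}$. Reaching every unitary, in contrast, forces exponentially many exponentially small variances at every constant filling.

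**Index Terms:** Quantum Machine Learning, Barren Plateaus, Hamming Weight Preservation, Lie Algebra

## I. Introduction

A variational ansatz for a fermionic system should contain the target state and have measurable gradients. These goals compete, because expressive random circuits tend to have barren plateaus [2]. Particle-number conservation eases the conflict by confining the state to a subspace of dimension $d_k=\binom nk$.

Yan et al. [1] showed that a single 2-local Hamming Weight Preserving (HWP) gate, the BS gate, controls this whole subspace. Treating the circuit on each side of a gate as Haar random, they found gradient variance about $16k^2(n-k)^2/(n^4d_k)$ for Pauli $Z$ on the first qubit. They then made two assertions without proof: that no truncation-free universal ansatz beats the order $1/d_k$, and that avoiding exponential decay requires a polynomial-size dynamical Lie algebra (DLA).

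An ansatz can, however, reach every state while its random instances stay far from Haar random. We ask how small universality alone forces the gradients to be. Let $\gamma(n,k)$ be the supremum, over BS ansätze that reach every weight-$k$ state, of the smallest gradient variance among their parameters, for the observable $Z_1$. We prove that, with $\Delta=n/2-k\ge 0$,

$$
n^{-C\left(1+\sqrt n\,e^{-c\Delta^2/n}\right)}\;\le\;\gamma(n,k)\;\le\;C\exp\!\left(-c\sqrt n\,e^{-C\Delta^2/n}\right).
$$

The left inequality (Theorem 11) is attained on a chain. The right one (Theorem 8) holds for every connectivity and every observable of norm at most one. Together with Theorem 9, they give the following picture.

| The ansatz reaches | Filling | Best value of the smallest variance |
|---|---|---|
| all states | $\Delta\ge C\sqrt{n\log n}$ | at least $n^{-O(1)}$ |
| all states | $\Delta\le c\sqrt{n\log n}$ | at most $\exp(-n^{\Omega(1)})$ |
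| all states | $\Delta=O(\sqrt n)$ | between $e^{-O(\sqrt n\log n)}$ and $e^{-\Omega(\sqrt n)}$ |
| all unitaries | $k=\Omega(n)$ | at most $e^{-\Omega(n)}$ |

At $k=0.49n$, for example, the variance $1/d_k$ improves to an inverse polynomial although the DLA is exponentially large. Both assertions of [1] therefore fail for state preparation. For unitaries, the first is right that exponential decay cannot be avoided at constant filling.

The threshold has a simple cause. Preparing an arbitrary state takes a workspace of about $n/2$ qubits and $O(n)$ layers of transport. Tuned gates move particles ballistically, while random gates move them only diffusively, over a distance of about $\sqrt n$. Away from half filling, the workspace therefore stays almost empty at random angles. At half filling, about $\sqrt n$ particles must enter it.

Our results concern variances at uniform initialization. The construction has exponentially many parameters, as universality at constant filling requires. We make no claim about convergence of training or hardness of classical simulation.

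## II. Preliminary

Throughout, $1\le k\le n/2$ and $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. BS Ansätze

For an ordered pair of qubits, let $P^\zeta$ project onto $(|01\rangle-\zeta|10\rangle)/\sqrt2$. The BS gate of [1] is $e^{i\theta P^\zeta}$ with $\zeta=-e^{-i\pi/4}$. Reversing the pair conjugates $\zeta$. At $\theta=\pi$ the gate is the *phased swap* $W=1-2P^\zeta$, a SWAP times single-qubit phases.

**Definition 1 (BS ansatz).** A BS ansatz is a product $U(\theta)=e^{i\theta_MP_M}\cdots e^{i\theta_1P_1}$ of BS gates on arbitrary ordered pairs. Its state is $\psi(\theta)=U(\theta)|1^k0^{n-k}\rangle$. For an observable with $\|O\|\le1$, put
$$\mathcal L=\langle\psi|O|\psi\rangle,\qquad v_l=\operatorname{Var}[\partial_l\mathcal L]=\mathbb E(\partial_l\mathcal L)^2,$$
where the angles are independent and uniform on $[0,2\pi)$.

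**Definition 2 (Universality).** The ansatz is *state-universal* if $\psi(\theta)$ ranges over all weight-$k$ states up to phase. It is *unitary-universal* if $U(\theta)$ ranges over all unitaries of that subspace up to phase.

By Sard's theorem, state universality gives a $\theta$ at which the vectors $\partial_l\psi$ span at least $2d_k-2$ real dimensions. Unitary universality likewise gives $d_k^2-1$ dimensions for the matrices $\partial_lU$ on the subspace.

### B. Controllability of HWP Operators

Call an HWP unitary *special* if it has determinant one on every weight sector.

**Lemma 1** ([3, Sec. V and Theorem 4], [4]). *On $m\ge3$ qubits, with gates on all pairs and no ancillas:*

(a) *A determinant-one unitary on the span of two strings of equal weight is, up to a global phase, a product of $O(m^2)$ $\sqrt{i\mathrm{SWAP}}$ gates and $Z$ rotations.*

(b) *The XY interaction generates every special unitary that commutes with $X^{\otimes m}$ and, for even $m$, has determinant one on both eigenspaces of $X^{\otimes m}$ in the middle sector.*

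(c) *The exchange interaction generates the product of the special unitary groups of the multiplicity spaces of total spin.*

**Corollary 2.** *Special two-qubit gates generate all special unitaries. On a chain of $m$ qubits, a special unitary acting only in the weight-$j$ sector is a product of $m^{O(1)}\binom mj^2$ nearest-neighbor BS gates.*

*Proof.* Factor the unitary into two-level unitaries, apply Lemma 1(a), and push the $Z$ rotations to the end. The conjugated $\sqrt{i\mathrm{SWAP}}$ gates are special. The remaining product of single-qubit phases is then special too, so it is a product of $m-1$ special two-qubit gates. The BS gate and its reverse rotate $\operatorname{span}\{|01\rangle,|10\rangle\}$ about orthogonal axes, so $O(1)$ of them give any special two-qubit gate. Phased swaps make any pair adjacent. ∎

### C. Averaged Dynamics

Averaging over one angle gives the channel $\rho\mapsto(\rho+W\rho W)/2$. The averaged state is therefore the law of a random string $x$, in which each gate swaps its two bits with probability $1/2$. Define the *densities* $p_i=\mathbb E x_i$, and put $p(S)=\sum_{i\in S}p_i$. A gate replaces its two densities by their mean.

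A string is *reachable* at a given time if it has positive probability. Since $e^{i\theta P}\in\operatorname{span}\{1,W\}$, the state at that time lies in the span of the reachable strings for every $\theta$.

The next two facts are standard; compare [5], [6].

**Lemma 3.** *For any initial string and gate sequence:*

(a) *$\mathbb E\prod_{i\in S}x_i\le\prod_{i\in S}p_i$ for every $S$, and likewise with zeros and ones exchanged.*

(b) *The sum over all gates $(i,j)$ of $|p_i-p_j|$, evaluated just before the gate, is at most $n^2$.*

*Proof.* (a) Use induction. A gate with one qubit in $S$ replaces each side by the mean of its values at $S$ and at the swapped set. A gate inside $S$ fixes the left side and does not decrease the right side.

(b) By convexity, the gate lowers $\sum_{a<b}|p_a-p_b|$ by at least $|p_i-p_j|$. ∎

## III. Related Works

The main results linking expressivity to small gradients assume that the random circuit is well mixed. Holmes et al. [7] bound the variance by the distance to a 2-design. Larocca et al. [8] treat controllable subspaces, and the DLA formulas of [9] assume a design over the dynamical group. Monbroussou et al. [10] remove the design assumption for deep periodic circuits of real beam splitters with an $\ell_2$ cost, and again obtain a factor $1/d_k$. Our upper bounds on the variance assume neither mixing nor periodicity.

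On the positive side, inverse-polynomial variances are known for particle-preserving circuits with polynomially many parameters [11] and for complete ansätze on sectors of polynomial dimension [12]. Other approaches change the initialization [13], bound the norm of the whole gradient in special architectures [14], or add measurements and resets [15].

Closest to our goal, Chen et al. [16] retain the expressivity of any circuit by inserting gadgets with ancillas. They guarantee large gradients for parameters near the output and for $O(\log n)$ further parameters at a time. The state-efficient ansatz [17] is universal and has a larger, though still exponentially small, variance. Theorem 11 uses no ancillas and covers all parameters at once.

*Remarks on Borrowed Ideas:* Lemma 4 adapts state preparation by Schmidt decomposition [17], [18] to a conserved charge, using the counting behind symmetric chain decompositions [19]. Lemma 5 is a variant of the water-tank problem studied by Fritz and Rivera [20]. Lemma 6 is a quantitative form of the branching induction of [4].

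## IV. Methodology

### A. Theoretical Results for Universality

We first show that a workspace of about $n/2$ qubits suffices. Split the qubits into sets $Q_1,\dots,Q_4$ of size $q=\lfloor n/4\rfloor$ and a remainder $Q_0$. A *move* is a special unitary on some $Q_0\cup Q_a\cup Q_b$. It acts on at most $n/2+3$ qubits.

**Lemma 4.** *Any two weight-$k$ states are related, up to phase, by $O(1)$ moves.*

*Proof.* It suffices to take every state to one fixed string. Assume first that $Q_0$ is empty. Any HWP unitary on two quarters is a move times a phase depending on their weight. These phases are harmless in Steps 1 and 2, where only the support of the state matters.

Call a set of weight-$k$ strings $(x_1x_2\,|\,x_3x_4)$ a *matching* if no left half and no right half is repeated. Let $r_j$ be the Schmidt rank of the component of the state with left weight $j$. By the singular value decomposition, two moves take the state into the span of any matching with at least $r_j$ strings of left weight $j$, for every $j$.

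*Step 1.* Number the $q$-bit strings of each weight $1,2,\dots$, beginning with $\bar a=1^a0^{q-a}$. Index $\alpha$ then occurs exactly at the weights in an interval $[s_\alpha,q-s_\alpha]$. For halves with indices $(\alpha,\beta)$ and weight $j$, the weight of the first quarter ranges over
$$I_j=[\max(s_\alpha,\,j-q+s_\beta),\ \min(q-s_\alpha,\,j-s_\beta)].$$
The size $|I_j|$ is unimodal and symmetric about $j=q$. Since $k\le2q$, we have $|I_j|\le|I_{k-j}|$ whenever $j\le k-j$.

For each $(\alpha,\beta)$, match $I_j$ on the left with $I_{k-j}$ on the right, from the bottom upward. This matching covers the smaller side for every $j$, so we can move the state into its span.

In a matched string of left weight $j$, the weight of $x_3$ exceeds $\min I_{k-j}$ by at most $j-s_\alpha-s_\beta$. It therefore lies in $[j_0,j_0+j]$, where $j_0=\max(0,k-j-q)$. It also lies in $[0,k-j]$. So it takes at most $\min(j,k-j)+1$ values.

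*Step 2.* The strings $x_1$ and $x_3$ have the same index. A move on $Q_1Q_3$ can therefore reset the index of $x_3$ to 1 while keeping its weight. Do the same on $Q_2Q_4$. Now $r_j\le\min(j,k-j)+1$.

Put $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$. The strings
$$(\bar a\,\bar b\ |\ \overline{k_1-a}\ \overline{k_2-b}),\qquad 0\le a\le k_1,\quad 0\le b\le k_2,$$
form a matching with exactly $\min(j,k-j)+1$ strings of left weight $j$. Move the state into its span.

*Step 3.* The labels $a$ and $b$ are now qudits on $Q_1Q_3$ and $Q_2Q_4$, and each of these sets has fixed weight. Two moves give the Schmidt form
$$\sum_{a,b=0}^{k_2}\lambda_a\,\omega^{(q-a)b}|a\rangle|b\rangle,\qquad \omega=e^{2\pi i/(k_2+1)}.$$
A diagonal unitary on $Q_1Q_2$ removes the phases $\omega^{(q-a)b}$. It can be chosen special: the phase is 1 on the all-zero and all-one strings, and every other sector has an unused string on which to correct the determinant. The result is a product state of the two qudits, which two moves take to a single string. Another $O(1)$ moves sort this string to $1^k0^{4q-k}$.

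If $Q_0$ is nonempty, perform these steps controlled on its content $z$, with $k-|z|$ in place of $k$. Exchange zeros and ones in the argument if $k-|z|>2q$. The final sorted strings differ only on $Q_0$ and on three consecutive positions, so one more move merges them. ∎

The next lemma shows that the ability to transport particles forces a leak at random angles. Let $H_b$ be the number of heads before the $b$-th tail of a fair coin, with $H_0=0$. Put $w(a,b)=\mathbb E\max(a-H_b,0)$. Then
$$w(0,b)=0,\qquad w(a,0)=a,\qquad w(a,b)=\tfrac12w(a-1,b)+\tfrac12w(a,b-1).$$

**Lemma 5.** *Suppose that at some time a reachable string has at least $a\ge0$ ones in $S$, and that $b=a+n-k-|S|\ge0$. Then $p(S)\ge w(a,b)$ at that time.*

*Proof.* The case $a=0$ is trivial. If $b=0$, every weight-$k$ string has at least $a$ ones in $S$. For the other cases use induction on time. Initially $p(S)\ge a\ge w(a,b)$.

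Only a gate on $i\notin S$ and $j\in S$ needs attention. Before it, some reachable string had at least $a$ ones in $S\cup\{i\}$ and at least $a-1$ ones in $S\setminus\{j\}$. After it, the density of $S$ equals
$$\tfrac12p(S\cup\{i\})+\tfrac12p(S\setminus\{j\})\ge\tfrac12w(a,b-1)+\tfrac12w(a-1,b).\qquad∎$$

We use this with $a=\lfloor n/8\rfloor$, $|b-a|\le\Delta+\sqrt n+1$ and $\Delta\le\sqrt{n\ln n}$. In that range, Stirling's formula gives
$$
w(a,b)\ge\sqrt n\,\Pr\!\left[\operatorname{Bin}(a+b-\lceil\sqrt n\rceil,\tfrac12)\ge b\right]\ge c\sqrt n\,e^{-C\Delta^2/n}.\tag{1}
$$

### B. Theoretical Limits on Trainability

An arbitrary layout need not mix. We show instead that the second moment of the state rarely changes much, and that where it barely changes it is already nearly invariant under a large group.

Fix a density matrix $\tau$ on two copies of the $n$ qubits. For an operator $Y$ and a unitary $V$ on one copy, define
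$$\hat Y=Y\otimes1+1\otimes Y,\qquad |Y|_\tau=\|[\hat Y,\tau]\|_1,\qquad \operatorname{dist}(V)=\|V^{\otimes2}\tau V^{\dagger\otimes2}-\tau\|_1.$$
The seminorm $|\cdot|_\tau$ is invariant under adjoints. The Jacobi identity and the triangle inequality give
$$
\begin{aligned}
|[Y,Y']|_\tau&\le4\|Y\|\,|Y'|_\tau+4\|Y'\|\,|Y|_\tau,\\
|VYV^\dagger|_\tau&\le|Y|_\tau+4\|Y\|\operatorname{dist}(V),\\
\operatorname{dist}(e^{iY})&\le|Y|_\tau\quad\text{for Hermitian }Y.
\end{aligned}\tag{2}
$$

Let $\mathcal E$ be a set of generators $P^\zeta$ with $\zeta^8=1$ that form a connected graph on $m$ qubits. Let $G_{\mathcal E}$ be the closed group they generate. Let $\mathcal T_{\mathcal E}$ be its two-copy Haar twirl, and put $\varepsilon(\mathcal E)=\|\tau-\mathcal T_{\mathcal E}\tau\|_1$.

After conjugation by single-qubit phases, the generators on a spanning tree have $\zeta=1$. Let $\Gamma$ be the group of $g\in SU(2)$ for which $g^{\otimes m}$ commutes with $\mathcal E$. Decompose
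$$(\mathbb C^2)^{\otimes m}=\bigoplus_a\mathcal S_a\otimes\mathcal V_a^m,\qquad D_a^m=\dim\mathcal V^m_a,$$
where the $\mathcal S_a$ are the irreducible representations of $\Gamma$. Write $a\sim b$ if $\mathcal S_a$ occurs in $\mathcal S_b\otimes\mathbb C^2$. There are three cases, and in each this graph is a tree.

| Values of $\zeta$ | $\Gamma$ | Tree | $D^m_a$ |
|---|---|---|---|
| all $1$ | $SU(2)$ | path $0,1,2,\dots$ | $\binom m{(m-a)/2}-\binom m{(m-a)/2-1}$ |
| all $\pm1$, some $-1$ | diagonal and antidiagonal matrices | path $1,2,\dots$ with leaves $0^\pm$ joined to $1$ | $\binom m{(m-a)/2}$, halved for $0^\pm$ |
| some non-real | $U(1)$ | path $\mathbb Z$ | $\binom m{(m-a)/2}$ |

The formulas give three facts.

* **(D1)** For $m\ge5$, a nonzero $D_a^m$ equals 1 if $|a|=m$ and is at least 3 otherwise.
* **(D2)** If $a,a'$ have a common neighbor and $|a'|\ge|a|$, then $D^m_{a'}\le3D^m_a$.
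* **(D3)** For $m\ge4$, the nonzero $D_a^m$ with $|a|\le3$ agree up to a constant factor.

For $m\ge5$ we have
$$
\prod_aSU(\mathcal V_a^m)\ \subseteq\ G_{\mathcal E}\ \subseteq\ \prod_{|a|<m}U(\mathcal V_a^m).\tag{3}
$$
Indeed, the tree gates give all permutations, so each generator is available on every pair. The first inclusion then follows from Lemma 1(c), Lemma 1(b) and Corollary 2 in the three cases. Here $P^{\zeta=-1}-P^{\zeta=1}$ is the XY interaction, and $P^{\zeta=1}$ together with a non-real $P^\zeta$ generates all special two-qubit gates. The second inclusion holds because the generators vanish on the blocks with $|a|=m$.

The three groups in (3) have the same two-copy twirl. A scalar $e^{i\varphi}$ on $\mathcal V_a^m$ acts with frequencies in $[-2,2]$, so by (D1) its average equals the average over the center of $SU(\mathcal V_a^m)$. Consequently,
$$
|Y|_\tau\le4\varepsilon(\mathcal E)\|Y\|\quad\text{for all }Y\in\bigoplus_{|a|<m}\operatorname{End}\mathcal V_a^m,\tag{4}
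$$
and $\operatorname{dist}(V)\le2\varepsilon(\mathcal E)$ on all three groups.

**Lemma 6.** *Let $\mathcal E$ be connected, let $\mathcal E'=\mathcal E\cup\{P\}$ be connected on $m$ qubits, and put $K=\varepsilon(\mathcal E)+|P|_\tau$.*

(a) *If $P$ adds a new qubit, then $\varepsilon(\mathcal E')\le CK$.*

(b) *Otherwise, $\varepsilon(\mathcal E')\le C^mK$.*

*Proof.* For $m\le5$ there are finitely many sets $\mathcal E'$ up to relabeling. The maps $[\hat P',\cdot\,]$, for $P'\in\mathcal E'$, have the range of $\mathcal T_{\mathcal E'}$ as their common kernel. Hence $\mathrm{id}-\mathcal T_{\mathcal E'}=\sum_{P'}L_{P'}\circ[\hat P',\cdot\,]$ for fixed linear maps $L_{P'}$ on at most ten qubits. Their completely bounded norms are $O(1)$ and $|P'|_\tau\le4K$, which proves both claims. Now let $m\ge6$.

(a) Choose the phase of the new qubit so that $P$ is the singlet projector on the last two qubits. The group $\Gamma$ is unchanged. Write $\mathcal V_b$ and $D_b$ for level $m-1$, and let $\Pi_b$ project onto block $b$. Branching gives
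$$\mathcal V_a^m=\bigoplus_{b\sim a}\mathcal V_b,\qquad \mathcal V_b=\bigoplus_{a\sim b}\mathcal V_a^{m-2}.$$
A singlet has maximally mixed marginals, so appending one to $\mathcal S_a$ gives the intermediate label $b$ with probability $\dim\mathcal S_b/(2\dim\mathcal S_a)\ge1/4$. Thus, within $\mathcal V_a^m$, the block $P_{bb'}$ is a scalar of size at least $1/4$ times a partial isometry between the two copies of $\mathcal V_a^{m-2}$.

Call $Y$ *cheap* if $\|Y\|=O(1)$ and $|Y|_\tau=O(K)$. The identity and $P$ are cheap. By (4), so is every bounded element of $\bigoplus_{D_b>1}\operatorname{End}\mathcal V_b$. By (2), cheapness survives averaging and any bounded number of sums, adjoints, commutators and conjugations by $\prod_{D_b>1}U(\mathcal V_b)$.

*Step 1: off-diagonal blocks.* Let $b\ne b'$ be neighbors of $a$ with nonzero blocks and $|b|\ge|b'|$. Then
$$[\Pi_b,[\Pi_{b'},P]]=-P_{bb'}-P_{b'b}.$$
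One more commutator with $\Pi_b$ separates the two terms, so $P_{bb'}$ is cheap. So is $AP_{bb'}A'=[[A,P_{bb'}],A']$ for bounded $A$ on $\mathcal V_b$ and $A'$ on $\mathcal V_{b'}$. If $D_b=1$, then $A$ is a scalar, and we replace $\Pi_b$ by the projector onto all one-dimensional blocks. That projector is the identity minus a cheap operator.

The label $b$ has at most one neighbor $a'\ne a$, and it satisfies $|a'|\ge|a|$. By (D2), $\operatorname{rank}P_{bb'}=D_a^{m-2}\ge D_b/4$. Every contraction $\mathcal V_{b'}\to\mathcal V_b$ is therefore a sum of four terms $AP_{bb'}A'$, and is cheap.

*Step 2: traceless diagonal blocks.* For a traceless contraction $Y$ on $\mathcal V_b$, let $Y^{(a)}$ be its copy inside $\mathcal V_a^m$. We claim that each $Y^{(a)}$ is cheap. Since $\sum_{a\sim b}Y^{(a)}=Y$ is cheap, we may omit one neighbor of each $b$.

The extreme traceless Hermitian contractions have eigenvalues $\pm1$ and at most one zero. Each has the form $Y+Y^\dagger$, where $Y$ is a partial isometry with $Y^2=0$. Splitting such a $Y$ into $O(1)$ pieces, we may assume that its rank is at most $\max(1,cD_b)$.

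Suppose $a$ has another neighbor $b'$ with $D_{b'}\ge cD_b$. Factor $Y=AA'$ through $\mathcal V_{b'}$ with $A'A=0$. Then $Y^{(a)}=[A,A']$ is cheap by Step 1. By (D2), this covers the inner neighbor of each $b$ with $|b|\ge2$. By (D3), it covers every non-leaf neighbor of each $b$ with $|b|\le1$.

It remains to treat $b=1$ and $a=0^+$ in the second row of the table. By (D3) and conjugation, we may assume that $Y$ maps $\mathcal V_2^{m-2}$ into $\mathcal V_{0^+}^{m-2}$. Then $[P,Y]$ equals $Y$ on $\mathcal V^m_{0^+}$ and vanishes on $\mathcal V^m_{0^-}$. On $\mathcal V_2^m$ it is a multiple of $Y^{(2)}$ plus off-diagonal blocks, all already cheap. So $Y^{(0^+)}$ is cheap.

*Step 3: traces.* Take a traceless contraction on $\mathcal V_a^m$, and let $\mathcal V_{b'}$ be the largest summand. For each other $b$, choose an isometry $A:\mathcal V_b\to\mathcal V_{b'}$. Subtracting bounded multiples of the cheap operators $[A^\dagger,A]$ makes all diagonal blocks traceless. Steps 1 and 2 show that the contraction is cheap.

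*Step 4: all blocks at once.* Each construction above uses only labels within a bounded distance of one vertex. It can be run simultaneously at all vertices of a sufficiently separated set, with direct sums in place of operators and product measures for the averages. The bounds are unchanged, because the norm of a direct sum is the largest norm of a summand. The tree is covered by $O(1)$ such sets, where the $O(1)$ special vertices are treated singly.

Hence all bounded elements of $\bigoplus_a\mathfrak{su}(\mathcal V_a^m)$ are cheap. Each element of $\prod_aSU(\mathcal V_a^m)$ is the exponential of one with norm at most $2\pi$. Now (2) gives $\varepsilon(\mathcal E')=O(K)$.

(b) If $\Gamma$ is unchanged, so is the twirl. Otherwise the spanning tree and $P$ determine the new $\Gamma$. Conjugate $P$ onto a tree edge by a permutation in $G_{\mathcal E}$. By (2), the result has seminorm $O(K)$. Start from the two generators on this edge, and add the other tree edges one at a time using (a). The final twirl is $\mathcal T_{\mathcal E'}$. ∎

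**Lemma 7.** *Let $5\le m\le n$. The gates of any BS ansatz can be divided into regular and exceptional gates, independently of $O$, so that:*

(a) *A regular gate $l$ with an input qubit of density $p$ has $v_l\le Ce^{-m\min(p,1-p)/4}$.*

(b) *For every $\theta$, the matrices $\partial_lU$ of the exceptional gates span at most $nC^m\binom nm$ real dimensions.*

*Proof.* Let $\psi_t$ be the state after $t$ gates, and let $\sigma_t=\mathbb E(\psi_t\psi_t^\dagger)^{\otimes2}$. Then $\sigma_t$ is the pinching of $\sigma_{t-1}$ by $\hat P_t$. Pinsker's inequality bounds the gain in von Neumann entropy:
$$S(\sigma_t)-S(\sigma_{t-1})=D(\sigma_{t-1}\|\sigma_t)\ge\tfrac12\|\sigma_t-\sigma_{t-1}\|_1^2.$$
Call gate $t$ *loud* if $\|\sigma_t-\sigma_{t-1}\|_1>\eta$, where $\eta=e^{-O(m)}$ is fixed below. The entropy is at most $2n\ln2$, so there are at most $3n/\eta^2$ loud gates.

The *cone* of gate $l$ consists of $l$ and, recursively, every later gate that shares a qubit with an earlier gate of the cone. Call $l$ *regular* if its cone reaches $m$ qubits at some time $t$ and no gate in $[l,t]$ is loud.

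(b) An exceptional gate has a cone on fewer than $m$ qubits up to some time $t\ge l$ that is loud, precedes a loud gate, or equals $M$. Its generator, conjugated forward to time $t$, is supported on that cone. There are $O(n/\eta^2)$ such times, and each contributes at most $\binom nm4^m$ dimensions.

(a) The gates in $(l,t]$ outside the cone commute with all earlier cone gates, so we may move them before $l$. Let $\phi$ be the random state just before $l$ in this order, and take $\tau=\mathbb E(\phi\phi^\dagger)^{\otimes2}$. Let $\tau_s$ be the second moment after $s$ cone gates. The difference $\tau_s-\tau_{s-1}$ is the image of the corresponding increment of $\sigma$ under the channels of the later non-cone gates. Hence $\|\tau_s-\tau_{s-1}\|_1\le\eta$.

Let $\mathcal E_s$ consist of the first $s$ cone generators, and put $\varepsilon_s=\varepsilon(\mathcal E_s)$, so that $\varepsilon_1\le\eta$. The first $s-1$ cone gates fix $\mathcal T_{\mathcal E_{s-1}}\tau$, so $\|\tau_s-\tau\|_1\le2\varepsilon_{s-1}+\eta$. If $P$ is the $s$-th cone generator, then $\hat P$ commutes with $\tau_s$. Therefore
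$$|P|_\tau\le8\varepsilon_{s-1}+4\eta.$$

Lemma 6(a) applies at the $m-2$ steps that add a qubit. The twirl changes at only $O(1)$ other steps, because there are $O(1)$ generators on five qubits and $\Gamma$ can shrink at most twice. Lemma 6(b) applies at those steps. The final set $\mathcal E$ thus has $\varepsilon(\mathcal E)\le C_0^m\eta$ for an absolute constant $C_0$. Choose $\eta=(eC_0)^{-m}$.

Now $\partial_l\mathcal L=\langle\phi|A|\phi\rangle$ with $A=i[O',P_l]$, where $O'$ is $O$ conjugated by gate $l$ and all later gates. The operator $A$ is independent of $\phi$, and $\|A\|\le1$. Hence
$$v_l\le e^{-m}+\mathbb E\,\langle V\phi|A|V\phi\rangle^2,$$
where $V$ is Haar random in $\prod_aSU(\mathcal V_a^m)$.

Fix $\phi$ and $A$. The function $V\mapsto\langle V\phi|A|V\phi\rangle$ has mean zero, since the twirled state commutes with $P_l$. Its Hilbert–Schmidt gradient along the factor $a$ has norm at most $2\|\Pi_a\phi\|$, where $\Pi_a$ now projects onto block $a$ at level $m$. The Laplacian on $SU(D)$ has spectral gap $(D^2-1)/D\ge D/2$. The Poincaré inequality therefore gives
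$$v_l\le e^{-m}+8\operatorname{Tr}(\rho\,\Omega),\qquad \rho=\mathbb E\phi\phi^\dagger,\quad \Omega=\sum_a\Pi_a/D_a^m.$$

The state $\rho$ is diagonal. Consider the strings with $N$ ones on the cone, and let $N^*=\min(N,m-N)$. The trace of $\Omega$ on this sector of the cone counts its irreducible components, of which there are at most $N^*+1$. Since $\Omega$ commutes with permutations, its diagonal entries there are at most
$$\frac{N^*+1}{\binom mN}\le\frac{N^*+1}{2^{N^*}}\le\frac43\left(\frac34\right)^{N^*}.$$

The twirled state is invariant under phased swaps, so all densities of $\rho$ on the cone are within $2e^{-m}$ of $p$. Expanding the product and applying Lemma 3(a),
$$\mathbb E(3/4)^N=\mathbb E\prod_i\left(\tfrac34+\tfrac14(1-x_i)\right)\le\prod_i(1-p_i/4)\le Ce^{-mp/4}.$$
The same bound holds for $m-N$ with $1-p$ in place of $p$. ∎

Both theorems below use the following division of time. For irrational $\delta<1/2$, call a qubit *empty* if $p_i<\delta$, *full* if $p_i>1-\delta$, and *mixed* otherwise. A gate between different classes is a *crossing*. The crossings cut the circuit into *epochs*. Within an epoch, the classes stay fixed and no gate connects them. By Lemma 3(b) and averaging over $\delta$, every interval $[\delta_0,2\delta_0]\subset(0,1/2)$ contains a $\delta$ with at most $2n^2/\delta_0$ crossings.

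**Theorem 8.** *For any BS ansatz, any $\|O\|\le1$ and any $\theta$, the vectors $\partial_l\psi$ of the parameters with*
$$v_l>C\exp\!\left(-c\sqrt n\,e^{-C\Delta^2/n}\right)$$
*span at most $2^{-\sqrt n}d_k$ real dimensions. In particular, a state-universal ansatz has at least $(2-o(1))d_k$ parameters whose variance is at most this bound.*

*Proof.* Choose $c_1\le1\le C_1$ so that $\mu=c_1\sqrt n\,e^{-C_1\Delta^2/n}$ is less than half the right side of (1). If $\mu<1$, the claim follows from $v_l\le1$. Otherwise $\Delta\le\sqrt{n\ln n}$, and so $d_k\ge2^nn^{-O(1)}$.

Choose $\delta\in[\mu/n,2\mu/n]$ with at most $2n^3$ crossings. Apply Lemma 7 with $m=\lceil\beta n\rceil$, where the constant $\beta$ is small enough that the exceptional gates span at most $2^{n/2}$ dimensions. Regular gates on mixed qubits have $v_l\le Ce^{-\beta\mu/4}$. It remains to bound the span of the gates inside the empty or full class.

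Let $S$ be the empty class of an epoch ending at time $t$, and put $s=\lfloor n/2-\sqrt n\rfloor$. The gates after time $t$ apply one common unitary, so it suffices to consider the vectors $\partial_l\psi_t$.

* If $|S|<s$, each of these vectors is $iY\psi_t$ with $Y$ Hermitian and supported on $S$. They span at most $4^s\le2^n4^{-\sqrt n}$ dimensions.
* If $|S|\ge s$, take $S_0\subseteq S$ of size $s$. Then $p(S_0)\le2\mu$. By Lemma 5 and (1), every reachable string has fewer than $\lfloor n/8\rfloor$ ones in $S_0$. By Hoeffding's inequality there are at most $2^ne^{-cn}$ such strings, and every $\partial_l\psi_t$ lies in their span.

The full class is treated in the same way, with zeros and ones exchanged. Summing over epochs, and adding the crossings and exceptional gates, gives at most $O(n^3)\,2^n4^{-\sqrt n}\le2^{-\sqrt n}d_k$ dimensions. ∎

**Theorem 9.** *Fix $\alpha>0$, and let $\alpha n\le k\le n/2$. For any $\|O\|\le1$, a unitary-universal BS ansatz has at least $(1-o(1))d_k^2$ parameters with $v_l\le e^{-c_\alpha n}$, where $c_\alpha>0$ depends only on $\alpha$.*

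*Proof.* Choose $\delta\in[\alpha/4,\alpha/2]$ with $O(n^2/\alpha)$ crossings. Take $m=\lceil\beta n\rceil$, with $\beta=\beta(\alpha)$ small enough that the exceptional gates span at most $2^{\alpha n}\le d_k$ dimensions. Regular gates on mixed qubits have the stated variance.

An empty or full class $S$ has at most $n-k+\delta n\le(1-\alpha/2)n$ qubits. An operator supported on $S$ connects only strings that agree outside $S$. Reveal $\lfloor\alpha n/2\rfloor$ bits of a uniform weight-$k$ string one at a time. Each value always has conditional probability at least $\alpha/2$. So at most $d_k^2(1-\alpha/2)^{\lfloor\alpha n/2\rfloor}$ pairs of strings agree outside $S$. This bounds the dimension contributed by $S$ in one epoch. All gates other than the regular gates on mixed qubits therefore span $o(d_k^2)$ dimensions. ∎

### C. A Trainable Universal 2-Local HWP Ansatz

The construction uses auxiliary gates to give the essential gates large gradients. The following lemma takes care of the auxiliary gates themselves.

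**Lemma 10.** *Suppose all but $L\ge1$ of the gates have $v_l\ge\sigma^2$. Then some of those $L$ gates can be deleted so that every remaining gate has $v_l\ge\sigma^2/(16L^2)$.*

*Proof.* Use the $L^2$ norm over the angles. The cost has degree at most one in each angle, so
$$\|\mathcal L-\mathcal L|_{\theta_l=0}\|\le\sqrt3\,\|\partial_l\mathcal L\|.$$
Also $\|\partial_{l'}f\|\le\|f\|$ for every $f$ of degree at most one in $\theta_{l'}$. Deleting gate $l$ thus changes each other $\sqrt{v_{l'}}$ by at most $\sqrt{3v_l}$.

While one of the $L$ gates has $\sqrt{v_l}<\sigma/(4L)$, delete it. The gates outside this set retain $\sqrt{v_l}\ge\sigma/2$. ∎

**Theorem 11.** *There is a state-universal BS ansatz on an open chain, with at most $n^C2^n$ nearest-neighbor gates, such that for $O=Z_1$ every parameter satisfies*
$$v_l\ge n^{-C\left(1+\sqrt n\,e^{-c\Delta^2/n}\right)}.$$
*In particular, $v_l\ge n^{-O(1)}$ when $\Delta\ge C\sqrt{n\log n}$.*

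*Proof.* Bond $i$ joins qubits $i$ and $i+1$. *Brickwork* on an interval of bonds alternates layers on its odd and even bonds. Let $u$ be the largest even integer at most $n/2-3$. The workspace is $R=\{u+1,\dots,n\}$. A *sweep* applies the BS gate and its reverse on every bond inside $R$. The circuit has three parts.

1. **Prologue.** If $k\ge3$, apply one gate on bond $k$, then brickwork on each of the intervals $[1,k-1]$ and $[k+1,n-1]$. If $k\le2$, apply brickwork on all bonds. Each brickwork ends with an even layer.
2. **Body.** Apply $T=O(n)$ rounds. A round consists of an odd and an even layer of *transport gates* on the bonds $[1,u]$, followed by a *block* on $R$. A block consists of a pad, a core and a second pad, each made of sweeps. After the last round, apply the two transport layers once more.
3. **Epilogue.** Apply brickwork on all bonds, beginning with an odd layer.

In the prologue and epilogue, an interval of $s$ bonds receives $(s+1)^2+1$ layers. Each core has $n^{O(1)}2^n$ gates, which by Corollary 2 is enough to realize any special unitary or phased permutation on $R$. The pad length is fixed in Step 4.

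*Step 1: universality.* Set the angles of the prologue, epilogue and pads to zero. The transport gates and cores can simulate alternating layers of optional phased swaps on the whole chain. By odd–even transposition sorting, $O(n)$ rounds bring the qubits of any move into $R$, apply the move, and undo the routing. Lemma 4 gives universality with $T=O(n)$.

*Step 2: transport gates.* Since $Z_1=1-2\hat n_1$, we may use the occupation number $\hat n_1$ as the observable. Averaging over all gates after a given time turns it into $\sum_io_i\hat n_i$. Define the slopes
$$g_i=p_i-p_{i+1},\qquad h_i=o_i-o_{i+1}.$$
Initially $g$ is a unit mass on bond $k$, and at the end $h$ is a unit mass on bond 1. A gate on bond $i$ sends half of $g_i$ to each neighboring bond. It acts on $h$ in the same way, backward in time. Both slopes stay nonnegative.

Under brickwork on $s\ge2$ bonds, each slope performs a simple random walk killed outside the interval. Its kernel is
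$$\frac2{s+1}\sum_{r=1}^s\cos^t\!\frac{\pi r}{s+1}\,\sin\frac{\pi rx}{s+1}\,\sin\frac{\pi ry}{s+1}.$$
For $t\in\{(s+1)^2,(s+1)^2+1\}$, the terms $r=1,s$ dominate. The kernel is then at least $cs^{-3}$ whenever $t\equiv x-y\pmod2$.

So $g_i\ge cn^{-3}$ on all odd bonds at the start of the body. (For $k\ge3$, bond $k$ regains mass at least $1/4$ and keeps it.) Likewise, $h_i\ge cn^{-3}$ on all even bonds at the end of the body.

On $[1,u]$, the function $\sin(\pi i/(u+1))$ is an eigenfunction of the walk with eigenvalue $1-O(n^{-2})$. The body has $O(n)$ transport layers, and the blocks only add mass to these bonds. Hence every transport gate has $g_i\ge cn^{-4}$ just before it and $h_i\ge cn^{-4}$ just after it. For this gate,
$$\mathbb E[\mathcal L\mid\theta_l]=\text{const}-g_ih_i\sin^2(\theta_l/2).$$
Jensen's inequality gives $v_l\ge(g_ih_i)^2/8\ge cn^{-16}$.

The gates on bond $u$ also ensure that $g_{u+1}\ge cn^{-4}$ before every block and $h_{u+1}\ge cn^{-4}$ after it.

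*Step 3: the workspace holds few particles.* Condition on the random string after the prologue. At most two of its particles lie beyond qubit $k$. Follow one of the others, starting at qubit $y\le k$. Until it reaches bond $u$, the index of its current gate performs a simple random walk reflected at 0. It therefore enters $R$ during the body with probability at most
$$2\exp\left(-\max(u-y,0)^2/(4T+4)\right).$$
Summing over $y$, the expected number of these particles in $R$ is at most $\mu=C\sqrt n\,e^{-2c_2\Delta^2/n}$, for some constant $c_2>0$. Put
$$J=\left\lceil C_2\left(1+\sqrt n\,e^{-c_2\Delta^2/n}\right)\right\rceil$$
with $C_2$ large. Lemma 3(a), applied to these particles, shows that before every block
$$\Pr[R\text{ holds more than }J\text{ particles}]\le\frac{\mu^{J-1}}{(J-1)!}\le e^{-(J-1)(1+c_2\Delta^2/n)}\le n^{-5}.$$
The last step holds because either $c_2\Delta^2/n\ge\frac14\ln n$ or $J\ge n^{1/4}$.

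*Step 4: core gates.* Fix a block and average over all angles outside it. By Jensen's inequality, this can only lower the variances inside it. Up to a constant, the cost becomes
$$\sum_j\operatorname{Tr}(O_jB_j\rho_jB_j^\dagger).$$
Here $B_j$, $\rho_j$ and $O_j$ are the restrictions to the weight-$j$ sector of $R$ of the block, the averaged input state and $\sum_{i\in R}o_i\hat n_i$. We have
$$g_{u+1}=\sum_j\operatorname{Tr}\rho_j(\hat n_{u+1}-\hat n_{u+2}).$$
By Steps 2 and 3, some term with $1\le j\le J$ is at least $cn^{-5}$. Fix this $j$, put $D=\binom{|R|}j\le n^J$, and write $A^\circ$ for the traceless part of $A$ in this sector. For any core generator $P$,
$$\|\rho_j^\circ\|_2^2\ge cn^{-10}/D,\qquad \|O_j^\circ\|_2^2\ge h_{u+1}^2/2,\qquad \|P^\circ\|_2^2\ge1/2.$$

Suppose first that the two pads are multiplied by independent Haar elements of the group $SU(D)$ of this sector. Only the $j$-th term of the derivative depends on them. It has mean zero and, by the standard Haar calculation [8], second moment
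$$
\frac{2D}{(D^2-1)^2}\,\|P^\circ\|_2^2\,\|\rho_j^\circ\|_2^2\,\|O_j^\circ\|_2^2\ \ge\ n^{-O(J)}.\tag{5}
$$

We now show that pads of $n^{O(J)}$ sweeps reproduce this value. Let $\pi(V)=(V\otimes\bar V)^{\otimes2}$. The mean $\Phi$ of $\pi$ over one sweep is a product of at most $2n$ orthogonal projections. It commutes with the projection onto the $SU(D)$-invariant vectors, since this group is normal among the HWP unitaries.

Let $\xi$ be a unit vector orthogonal to the invariants, and write $\|\Phi\xi\|^2=1-\kappa^2$. Each successive projection moves the vector by at most $\kappa$. Hence every BS gate on a bond of $R$ moves $\xi$ by at most $4n\kappa$. By Corollary 2, every element of $SU(D)$ moves it by at most $n^{O(1)}D^2\kappa$. The Haar average of $\pi(V)\xi$ is zero, so $\kappa\ge n^{-O(J)}$.

After $n^{O(J)}$ sweeps, the mean of $\pi$ over a pad is therefore within $e^{-n^2}$ of its Haar-multiplied version, for every $j\le J$. The squared derivative is a matrix coefficient of $\pi\otimes\pi$ in the two pads, between vectors of norm $2^{O(n)}$. The resulting error is negligible compared with (5). So every core gate has $v_l\ge n^{-O(J)}$.

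*Step 5: pruning.* The prologue, epilogue and pads contain $n^{O(J)}$ gates in total. Apply Lemma 10 to them. Every remaining gate has $v_l\ge n^{-O(J)}$. The ansatz stays universal, because Step 1 used none of the deleted gates. Since $J=O(\sqrt n)$, it has at most $n^{O(1)}2^n$ gates. ∎

## V. Conclusion

For BS ansätze with independent uniform angles, exact state universality is compatible with inverse-polynomial gradient variance in every parameter, except in a window of width $\Theta(\sqrt{n\log n})$ at half filling. At half filling the optimal decay is a stretched exponential, far slower than $1/d_k$. Unitary universality forces exponential decay at every constant filling.

Three questions remain open. Our bounds at half filling differ by a factor $\log n$ in the exponent. The constant in the width of the window is undetermined. Finally, the construction is proved for the observable $Z_1$, and we do not know which molecular or Fermi–Hubbard Hamiltonians admit the same guarantee.
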